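# Hoffman's Cut Condition for Networks with Gains: A Sharp Factor of Three

Claude

*Autonomous unpublished manuscript*

Hassin extended Hoffman's existence theorem to networks with gains by replacing cuts with trees. This paper shows that cuts can be restored at the price of a constant factor. Every network with nonzero multipliers and finite bounds has a scaling of its nodes in which the cut condition is necessary for a feasible circulation, and is sufficient once each interval of allowed flows is tripled about its midpoint. The scaling depends only on the multipliers and the lengths of the intervals. The factor three is a sharp threshold: any smaller constant requires exponentially many scalings in the worst case. The same scaling removes the gains, within the same factor, from multicommodity problems in which all commodities have the same multipliers and all arcs measure their load in the same norm.

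## I. INTRODUCTION

In an ordinary network, the existence of a circulation between given lower and upper bounds is decided by one inequality for each set of nodes. This is Hoffman's theorem [9]. In a network with gains, where each arc multiplies the flow passing through it, Hassin [6, Theorem 1] proved a criterion with one pair of inequalities for each *tree*. A tree fixes a unit of measurement at each of its nodes, and different trees may fix different units.

It is natural to ask whether the units can be chosen once, so that only cuts remain to be examined. Glover and Klingman [4] treated the special networks that a scaling turns exactly into ordinary ones. For general networks we prove three results.

(1) *One scaling suffices up to a factor of three.* There is a scaling, determined by the multipliers and the lengths of the bound intervals, whose cut condition guarantees a circulation that violates no bound by more than the length of its interval. Equivalently, if the middle thirds of the intervals satisfy the cut condition, then a feasible circulation exists. For rational data the scaling can be found in polynomial time.

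(2) *Three is a sharp threshold.* On $n$ nodes without loops or parallel arcs, the worst-case number of scalings needed for a factor $\alpha$ is one if $\alpha\ge3$, is $2^{\Theta(n)}$ for each fixed $1<\alpha<3$, and is exactly $2^{n-1}n^{n-2}$ if $\alpha=1$.

(3) *Approximate theorems for ordinary undirected networks carry over to gains.* For example, $4n+1$ cuts suffice up to a factor $O(\log n\log\log n)$. Polynomially many cuts suffice up to a factor $O(\log n)$, even for many commodities with common multipliers and a common capacity norm.

The sufficiency in (1) is approximate, whereas Hassin's is exact. Result (2) shows that this loss cannot be avoided.

Node scalings are a standard tool in algorithms for flows with gains, where they are revised as the computation proceeds [14, 17]. The closest earlier comparisons with ordinary networks concern quadratic forms. Daitch and Spielman [1] use a diagonal scaling to reduce the linear systems of a network with gains to Laplacian systems. Jiang, Kapralov, Li and Sidford [10] obtain spectral approximations, within polylogarithmic factors, for expanders whose multipliers are close to one. I know of no earlier constant-factor cut theorem for arbitrary gains. Other recent work extends Hoffman's theorem to measurable spaces [13, 18] and compares cut conditions for directed multiflows [2].

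The key estimate in Sec. III follows the pattern of ground-state proofs of Hardy inequalities (see [3]), combined with a discrete form of Kato's inequality. The new ingredient is the choice of the scaling. The doubling of nodes in Sec. V is a standard device (see [7]), and the logarithmic bounds there are transferred from theorems of Räcke [15] and of Räcke and Shah [16].

Section II fixes the notation. Results (1), (2) and (3) are proved in Secs. III, IV and V.

## II. NOTATION AND TERMINOLOGY

Let $(N,A)$ be a finite directed network with $n$ nodes. Loops and parallel arcs are allowed unless excluded explicitly. Each arc $e=(i,j)$ has a real *multiplier* $M_e\ne0$ and finite bounds $d_e\le k_e$. Its *midpoint* and *radius* are
$$m_e=\tfrac12(k_e+d_e),\qquad c_e=\tfrac12(k_e-d_e).$$
For $x\in\mathbb R^A$ put
$$(\partial x)_i=\sum_{e=(i,j)}x_e-\sum_{e=(j,i)}M_ex_e .$$
We call $x$ a *circulation* if $\partial x=0$. An *ordinary circulation* satisfies these equations with every multiplier replaced by one. A circulation is *$\alpha$-feasible* if
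$$|x_e-m_e|\le\alpha c_e\qquad e\in A, \tag{1}$$
and *feasible* if it is 1-feasible. Supplies and demands at the nodes can be represented by loops of radius zero.

A *potential* is a vector $t\in\mathbb R^N$. We write $(a)^+=\max\{a,0\}$ and
$$\delta_e(t)=t_i-M_et_j,\qquad \|t\|=\sum_e c_e|\delta_e(t)|,\qquad \langle x,t\rangle=\sum_e x_e\delta_e(t)=\sum_i t_i(\partial x)_i .$$
The function $\|\cdot\|$ is a seminorm. Hassin's inequality $\sum_e(\delta_e(t))^+k_e\ge\sum_e(-\delta_e(t))^+d_e$, taken for both $t$ and $-t$, reads
$$|\langle m,t\rangle|\le\|t\|. \tag{2}$$
A *tree potential* vanishes outside the nodes of some tree and has $\delta_e(t)=0$ on the arcs of that tree. The arcs of a tree may have any orientation. Hassin's theorem states that a feasible circulation exists if and only if (2) holds for every tree potential.

An $\alpha$-feasible circulation exists exactly when $\partial m$ belongs to the compact convex set $\{\partial x:|x_e|\le\alpha c_e \text{ for all } e\}$. The support function of this set is $\alpha\|t\|$. Hence such a circulation exists if and only if
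$$|\langle m,t\rangle|\le\alpha\|t\|\qquad\text{for every potential }t. \tag{3}$$

A *scaling* is a vector $r\in\mathbb R^N$ with positive entries, and $ru$ denotes the vector with entries $r_iu_i$. An *$r$-cut* is a potential $ru$ with $u\in\{-1,0,1\}^N$. The *cut condition in the scaling $r$* is the requirement that (2) hold for every $r$-cut.

If all multipliers are positive, then $\|t\|=\|(t)^+\|+\|(-t)^+\|$. In that case only the potentials $r\mathbf 1_S$, $S\subseteq N$, need be checked. If all multipliers and all $r_i$ equal one, the cut condition is Hoffman's condition.

Given a scaling $r$ and an arc $e=(i,j)$, put
$$p_e=r_i,\qquad q_e=|M_e|r_j,\qquad w_e=\max\{p_e,q_e\},\qquad s_e=\operatorname{sign}M_e .$$
The *high* and *low* ends of $e$ are $\operatorname{hi}(e)=i$ and $\operatorname{lo}(e)=j$ if $p_e\ge q_e$, and the reverse otherwise. We call $r$ an *equilibrium scaling* if there is $z\in\mathbb R^A$ such that
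$$|z_e|\le c_e,\qquad z_e(p_e-q_e)=c_e|p_e-q_e|\qquad e\in A, \tag{4}$$
$$(w_ez_e)_{e\in A}\ \text{ is an ordinary circulation.} \tag{5}$$
The midpoints play no part in this definition.

## III. FLOW WITH GAINS

**Theorem 1.** Every network has an equilibrium scaling. For any equilibrium scaling $r$, and for every choice of midpoints, the cut condition in the scaling $r$ is necessary for the existence of a feasible circulation. It is sufficient for the existence of a 3-feasible circulation, that is, one with
$$d_e-(k_e-d_e)\le x_e\le k_e+(k_e-d_e)\qquad e\in A .$$

For the statement about middle thirds, suppose that $|\langle m,t\rangle|\le\frac13\|t\|$ for all $r$-cuts. Apply the theorem to the midpoints $3m$ and divide the resulting circulation by three.

*Proof:* (a) *Existence of the scaling.* Let $\lambda=\max_e\big|\ln|M_e|\big|$, choose $\Lambda>(n-1)\lambda$, and put
$$\Omega=[0,\Lambda]^N\times\prod_e[-c_e,c_e].$$
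Given $(\pi,z)\in\Omega$, let $r_i=\exp\pi_i$ and $y_e=w_ez_e$. Let $a_i$ be the ordinary net outflow of $y$ at node $i$. Associate with $(\pi,z)$ the set of all $(\pi',z')\in\Omega$ such that

- $\pi'$ minimizes $\sum_ia_i\pi'_i$, and
- $z'$ maximizes $\sum_ez'_e(p_e-q_e)$.

These sets are nonempty and convex. The correspondence has a closed graph, because the coefficients depend continuously on $(\pi,z)$. By Kakutani's theorem [11] it has a fixed point $(\pi,z)$.

At the fixed point (4) holds. Moreover, $a_i>0$ implies $\pi_i=0$, and $a_i<0$ implies $\pi_i=\Lambda$. Suppose $a\ne0$. Flow decomposition then gives a simple path from a node with $a_i>0$ to a node with $a_i<0$, which traverses arcs with $y_e>0$ forward and arcs with $y_e<0$ backward.

By (4), a forward arc $(i,j)$ has $p_e\ge q_e$, and so $\pi_j\le\pi_i+\lambda$. A backward arc $(i,j)$ has $p_e\le q_e$, and so $\pi_i\le\pi_j+\lambda$. Thus $\pi$ increases by at most $\lambda$ at each step of the path. This gives $\Lambda\le(n-1)\lambda$, a contradiction. Hence $a=0$, which is (5).

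(b) *Necessity.* This is immediate from (3) with $\alpha=1$.

(c) *Comparison with a network without gains.* Let $r$ be an equilibrium scaling. For $u\in\mathbb R^N$ and $e=(i,j)$, write $D_e=u_i-s_eu_j$, and define
$$H(u)=\sum_ec_e\Big(\min\{p_e,q_e\}\,|D_e|+|p_e-q_e|\,|u_{\operatorname{hi}(e)}|\Big).$$
We claim that
$$\|ru\|\le H(u)\le3\|ru\|. \tag{6}$$

There are two ways to expand $\delta_e(ru)=p_eu_i-s_eq_eu_j$:
$$\delta_e(ru)=q_eD_e+(p_e-q_e)u_i=p_eD_e+(p_e-q_e)s_eu_j . \tag{7}$$
One of them involves $\min\{p_e,q_e\}$ and the high end. It gives the first inequality of (6). The other involves $w_e$ and the low end. Put
$$E=\sum_ec_ew_e|D_e|,\qquad G=\sum_ec_e|p_e-q_e|\,|u_{\operatorname{lo}(e)}| .$$
That other expansion gives $E\le\|ru\|+G$. Since $|u_{\operatorname{hi}(e)}|\le|u_{\operatorname{lo}(e)}|+|D_e|$, we also have $H(u)\le E+G$. Therefore
$$H(u)\le\|ru\|+2G,$$
and it remains to prove $G\le\|ru\|$.

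For every real vector $f$ and every arc $e=(i,j)$,
$$p_ef_i-q_ef_j=w_e(f_i-f_j)+(p_e-q_e)f_{\operatorname{lo}(e)} . \tag{8}$$
Take $f_i=|u_i|$, multiply by $z_e$, and sum over the arcs. The terms $z_ew_e(f_i-f_j)$ sum to zero by (5). The last terms sum to $G$ by (4). Hence
$$G=\sum_ez_e\big(p_e|u_i|-q_e|u_j|\big)\le\sum_ec_e\,|p_eu_i-s_eq_eu_j|=\|ru\| .$$
This proves (6). The argument remains valid when the $u_i$ lie in a normed space and $|\cdot|$ denotes its norm. We shall use this in Sec. V.

(d) *Sufficiency.* Write an arbitrary potential as $t=ru$. For $\theta>0$, let $u_i^\theta=\operatorname{sign}u_i$ if $|u_i|>\theta$, and let $u_i^\theta=0$ otherwise. Then $u=\int_0^\infty u^\theta\,d\theta$. The map $u_i\mapsto u_i^\theta$ is odd and nondecreasing, so
$$|u_i-s_eu_j|=\int_0^\infty|u_i^\theta-s_eu_j^\theta|\,d\theta,\qquad |u_i|=\int_0^\infty|u_i^\theta|\,d\theta .$$
Consequently $H(u)=\int_0^\infty H(u^\theta)\,d\theta$. Each $ru^\theta$ is an $r$-cut. The cut condition and (6) now give
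$$|\langle m,t\rangle|\le\int_0^\infty\|ru^\theta\|\,d\theta\le\int_0^\infty H(u^\theta)\,d\theta=H(u)\le3\|t\| .$$
By (3), a 3-feasible circulation exists. ∎

If all multipliers equal one, then $r\equiv1$ and $z\equiv0$ satisfy (4) and (5), and $H(u)=\|u\|$. Part (d) then gives the factor one, which is Hoffman's theorem.

**Example.** Take the directed triangle $(1,2),(2,3),(3,1)$, with every multiplier equal to $1/2$ and with intervals $[-4,10]$, $[-2,12]$, $[6,20]$. All radii equal 7, and $r\equiv1$, $z\equiv7$ satisfy (4) and (5). We have $\partial m=(-3.5,\,3.5,\,10.5)$. For $|S|=1,2,3$, the value of $\|\mathbf 1_S\|$ is $10.5$, $14$, $10.5$, respectively. Thus the cut condition holds. The only circulation is zero, and it is $\alpha$-feasible exactly when $\alpha\ge13/7$.

Although part (a) uses a fixed point, the scaling can be computed efficiently.

**Theorem 2.** If the multipliers and radii are rational, then a rational equilibrium scaling can be found in polynomial time.

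*Proof:* Delete the arcs of radius zero, for which $z_e=0$ meets all requirements. Use the notation of part (a) above, with $\Lambda$ an integer bounded by a polynomial in the input length. For $v\in N$ define
$$\varphi_v(\pi,z)=\sum_{e=(v,j)}\Big[c_e\big(|M_e|\exp(\pi_j-\pi_v)-1\big)^+-z_e\Big]+\sum_{e=(i,v)}\Big[c_e\big(\exp(\pi_i-\pi_v)-|M_e|\big)^++|M_e|z_e\Big].$$
These functions are convex. Put $\gamma_e=c_e|p_e-q_e|-z_e(p_e-q_e)$, which is nonnegative on $\Omega$. Apply (8) with $f$ the indicator of $v$, multiply by $z_e$, and sum over the arcs. This gives
$$r_v\varphi_v=\sum_{e:\,\operatorname{lo}(e)=v}\gamma_e-a_v . \tag{9}$$
In particular, every $\varphi_v$ vanishes at the fixed point of part (a).

Let $0<\tau<\min\{1,\min_ec_e\}$. On the box $\Omega$, the convex function $\max_v\varphi_v$ can be evaluated to any precision in polynomial time, and the logarithm of its Lipschitz constant is polynomially bounded. The ellipsoid method [5] therefore finds a rational point of $\Omega$ with
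$$\max_v\varphi_v\le\tau^2\exp(-\Lambda)/n,$$
in time polynomial in the input length and $\log(1/\tau)$. At this point $r_v\varphi_v\le\tau^2/n$ for all $v$. Since $\sum_va_v=0$, equation (9) yields
$$\sum_e\gamma_e\le\tau^2,\qquad |a_v|\le\tau^2\quad v\in N .$$

Call an arc *positive* if $z_e\ge c_e-\tau$, *negative* if $z_e\le-c_e+\tau$, and *neutral* otherwise. In these three cases, $\gamma_e\le\tau^2$ implies $p_e\ge q_e-\tau$, $p_e\le q_e+\tau$, and $|p_e-q_e|\le\tau$, respectively. Consider the following linear system in the unknowns $r$ and $y$:

- $r_i\ge1$ for all $i$, and $y$ is an ordinary circulation;
- $p_e\ge q_e$ and $y_e=c_ep_e$ on positive arcs;
- $p_e\le q_e$ and $y_e=-c_eq_e$ on negative arcs;
- $p_e=q_e$ and $|y_e|\le c_ep_e$ on neutral arcs.

Any solution gives an equilibrium scaling, with $z_e=y_e/w_e$.

The point computed above, with $r_i=\exp\pi_i$ and $y_e=w_ez_e$, violates each constraint by at most $2^P\tau$. Here $P$ is a polynomial in the input length, independent of $\tau$. If the system were infeasible, its least possible maximum violation would be the positive optimum of a linear program of polynomial size. That optimum would be at least $2^{-P'}$, for a polynomial $P'$ independent of $\tau$ and of the classification of the arcs. So the system is feasible if we choose $\tau<2^{-P-P'}$, and linear programming finds a rational solution. ∎

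## IV. THE NUMBER OF SCALINGS

Fix a network together with its multipliers and radii. A finite set $R$ of scalings is *$\alpha$-sufficient* if, for every choice of midpoints, the cut conditions in all the scalings of $R$ together imply that an $\alpha$-feasible circulation exists.

Let $\rho(n,\alpha)$ be the least number such that every network on $n$ nodes without loops or parallel arcs, with any multipliers and radii, has an $\alpha$-sufficient set of at most that size. The arcs $(i,j)$ and $(j,i)$ may both be present.

**Theorem 3.** Let $n\ge2$.

(i) If $\alpha\ge3$, then $\rho(n,\alpha)=1$.

(ii) For each fixed $1<\alpha<3$, we have $\rho(n,\alpha)=2^{\Theta(n)}$ as $n\to\infty$. The lower bound holds even for planar networks with unit radii and multipliers in $(0,1]$.

(iii) $\rho(n,1)=2^{n-1}n^{n-2}$.

*Proof:* Statement (i) follows from Theorem 1.

(a) *The lower bound in* (ii). Choose an integer $L\ge3$ such that $\eta=1/L$ satisfies $3/(1+6\eta)>\alpha$. Take $h=\lfloor(n-1)/(L-1)\rfloor$ directed cycles of length $L$ that share one node $0$ and are otherwise disjoint. We may assume $h\ge1$. Any remaining nodes are isolated.

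Number the arcs of each cycle $1,\dots,L$, starting at node $0$. The last arc has multiplier $1-\eta$, and the others have multiplier one. All radii equal one.

Let $t\ge0$ be a potential and let $C$ be one of the cycles. Write $\delta_1,\dots,\delta_L$ for the values of $\delta_e(t)$ along $C$. They sum to $\eta t_0$. Put
$$\Delta=\sum_l(-\delta_l)^+,\qquad \|t\|_C=\sum_l|\delta_l|=\eta t_0+2\Delta,\qquad \xi_{C,l}(t)=(\delta_l-\Delta)^+ .$$
If some $\xi_{C,l}(t)$ is positive, then the sum of these numbers is at most $\sum_l(\delta_l)^+-\Delta=\eta t_0$. So in every case
$$\sum_l\xi_{C,l}(t)\le\eta t_0 . \tag{10}$$

Select an arc $l(C)$ in each cycle. Let $x$ equal 3 on the selected arcs and 1 on all others. The contribution of $C$ to $\langle x,t\rangle$ is $\eta t_0+2\delta_{l(C)}$. This lies between $-\|t\|_C$ and $\|t\|_C+2\xi_{C,l(C)}(t)$. Hence
$$|\langle x,t\rangle|\le\|t\|+2\sum_C\xi_{C,l(C)}(t). \tag{11}$$

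Let $R$ be a set of fewer than $\exp(2\eta^2h)$ scalings, normalized so that $r_0=1$. Choose the $l(C)$ independently and uniformly at random. For a fixed $r$, by (10), the variables $\xi_{C,l(C)}(r)$ lie in $[0,\eta]$ and have means at most $\eta^2$. By Hoeffding's inequality [8], their sum exceeds $2\eta^2h$ with probability at most $\exp(-2\eta^2h)$. We can therefore fix a selection for which
$$\sum_C\xi_{C,l(C)}(r)\le2\eta^2h\qquad\text{for all }r\in R . \tag{12}$$

Now let $t=r\mathbf 1_S$ with $r\in R$. If $0\notin S$, the sum in (11) vanishes by (10). If $0\in S$, then $\|t\|\ge\eta h$, and there are two kinds of cycles.

*Case 1.* All nodes of $C$ belong to $S$. Then $t=r$ on $C$. By (12), such cycles contribute at most $2\eta^2h\le2\eta\|t\|$ in total to the sum in (11).

*Case 2.* Some node of $C$ lies outside $S$. Then $t$ falls from one to zero along arcs of multiplier one, so $\|t\|_C\ge1$. By (10), $\xi_{C,l(C)}(t)\le\eta\|t\|_C$. Such cycles contribute at most $\eta\|t\|$ in total.

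Thus $|\langle x,t\rangle|\le(1+6\eta)\|t\|$. Since the multipliers are positive, the midpoints $m=x/(1+6\eta)$ satisfy the cut condition in every scaling of $R$.

On the other hand, let $t^*$ equal one at node $0$ and along each cycle up to the tail of its selected arc, and let it equal $1-\eta$ at all other nodes. Then $\delta_e(t^*)=\eta$ on the selected arcs and $\delta_e(t^*)=0$ elsewhere. Therefore
$$\langle m,t^*\rangle=\frac{3\eta h}{1+6\eta}>\alpha\eta h=\alpha\|t^*\| .$$
By (3), no $\alpha$-feasible circulation exists. We conclude that $\rho(n,\alpha)\ge\exp(2h/L^2)$.

(b) *The upper bound in* (ii). Every potential is an $r$-cut for some $r$, so it is enough to find a suitable list of potentials. Put $\varepsilon=1-1/\alpha$. Take a basis of the kernel of $\|\cdot\|$, together with an $\varepsilon$-net of the unit sphere of $\|\cdot\|$ in a complementary subspace. By the usual volume bound, at most $n+(1+2/\varepsilon)^n$ potentials are needed.

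If all of them satisfy (2), then the functional $\langle m,\cdot\rangle$ vanishes on the kernel, and its norm $\nu$ satisfies $\nu\le1+\varepsilon\nu$. Hence $\nu\le\alpha$, which is (3).

(c) *The upper bound in* (iii). Add every missing arc between distinct nodes, with multiplier one and both bounds zero. By Cayley's formula, the resulting network has $2^{n-1}n^{n-2}$ spanning trees. For each spanning tree $B$, choose a scaling $r^B$ with $r^B_i=|M_e|r^B_j$ on the arcs $e=(i,j)$ of $B$.

Every tree extends to a spanning tree $B$, and its potentials are then multiples of an $r^B$-cut. By Hassin's theorem, the scalings $r^B$ form a 1-sufficient set.

(d) *The lower bound in* (iii). Take all $n(n-1)$ arcs, with unit radii and with distinct primes as multipliers. By unique factorization, $\delta_e(r^B)=0$ holds only for $e\in B$. In particular, no two of the scalings $r^B$ are proportional, and $\|r^B\|>0$.

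Suppose that a finite set $R$ contains no multiple of some $r^B$. Put $x_e=\operatorname{sign}\delta_e(r^B)$, so that $x_e=0$ on $B$. Every potential $t$ that is not a multiple of $r^B$ satisfies
$$|\langle x,t\rangle|\le\sum_{e\notin B}|\delta_e(t)|<\|t\| .$$
This applies to each of the finitely many nonzero $r$-cuts with $r\in R$. So for small $\varepsilon>0$, the midpoints $m=(1+\varepsilon)x$ satisfy all these cut conditions. But $\langle m,r^B\rangle=(1+\varepsilon)\|r^B\|$, and no feasible circulation exists. A 1-sufficient set must therefore contain a multiple of every $r^B$. ∎

## V. MULTICOMMODITY CIRCULATIONS AND SHORT LISTS OF CUTS

Now let $\kappa\ge1$ commodities share the network and its multipliers. The flows $x_e$ and the midpoints $m_e$ are vectors in $\mathbb R^\kappa$, and $|\cdot|$ in (1) is a fixed norm, the same on every arc. The norm $\ell_1$ gives the usual joint capacity constraint. For two commodities, the norm $\max\{|x|,|x'|,|x+x'|\}$ gives a symmetric case of the constraints in [6, Sec. IV].

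Criterion (3) remains valid by the same argument. The potentials now take values in $\mathbb R^\kappa$, products are inner products, and $\delta_e(t)$ is measured in the dual norm $|\cdot|_*$.

Given an equilibrium scaling $r$, construct an undirected graph $\Gamma$ without gains. It has a node $o$ and two nodes $i^+,i^-$ for each $i\in N$. Each arc $e=(i,j)$ contributes

- the edges $i^+j^{s_e}$ and $i^-j^{-s_e}$, each of capacity $\frac12c_e\min\{p_e,q_e\}$;
- edges from $\operatorname{hi}(e)^+$ and $\operatorname{hi}(e)^-$ to $o$, each of capacity $\frac12c_e|p_e-q_e|$.

Write $\operatorname{cap}(X)$ for the total capacity of the edges leaving a set $X$. Prescribe the net outflows
$$\beta(i^\pm)=\pm\tfrac12r_i(\partial m)_i,\qquad\beta(o)=0 .$$
We say that $\beta$ is *routable with congestion $Q$* if some flow in $\Gamma$ has these net outflows and has norm at most $Q$ times the capacity on every edge.

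**Theorem 4.** For any number of commodities and any common norm, if a feasible circulation exists, then $\beta$ is routable with congestion one. If $\beta$ is routable with congestion $Q$, then a $3Q$-feasible circulation exists.

For one commodity, routability with congestion one is equivalent to the cut condition in the scaling $r$. That condition can therefore be tested by one ordinary maximum flow computation.

*Proof:* For a function $f$ from the nodes of $\Gamma$ to $\mathbb R^\kappa$, let $V(f)$ be the sum over all edges $vv'$ of the capacity times $|f(v)-f(v')|_*$. As in (3), $\beta$ is routable with congestion $Q$ if and only if $\sum_v\beta(v)\cdot f(v)\le QV(f)$ for all $f$.

(a) *Necessity.* Given $f$, put $u_i=\frac12(f(i^+)-f(i^-))$. The triangle inequality, applied to each pair of edges, gives $H(u)\le V(f)$. If a feasible circulation exists, then (3) and (6) yield
$$\sum_v\beta(v)\cdot f(v)=\langle m,ru\rangle\le\|ru\|\le H(u)\le V(f).$$

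(b) *Sufficiency.* Given $u$, put $f(i^\pm)=\pm u_i$ and $f(o)=0$. Then $V(f)=H(u)$. If $\beta$ is routable with congestion $Q$, then
$$|\langle m,ru\rangle|\le QH(u)\le3Q\|ru\|, \tag{13}$$
and (3) applies.

(c) *Cuts.* For a set $X$ of nodes of $\Gamma$, let $t^X$ be the $r$-cut with $t^X_i=r_i(\mathbf 1_X(i^+)-\mathbf 1_X(i^-))$. The definition of $\beta$, and the estimate $\|ru\|\le H(u)\le V(f)$ for the scalar function $f=\mathbf 1_X$, give
$$\sum_e\delta_e(t^X)m_e=2\beta(X),\qquad\|t^X\|\le2\operatorname{cap}(X). \tag{14}$$
For one commodity, the cut condition thus implies $|\beta(X)|\le\operatorname{cap}(X)$ for all $X$. By the max-flow min-cut theorem, $\beta$ is routable with congestion one.

Conversely, checking the possible values of $u_i$ and $s_eu_j$ shows that $H(u)=\|ru\|$ whenever $u\in\{-1,0,1\}^N$. So the first inequality of (13), with $Q=1$, gives the cut condition. ∎

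We combine this theorem with two known results about a connected undirected graph with $\ell$ nodes and positive capacities.

*Räcke and Shah* [16]. There is a laminar family of node sets with the following property. Every scalar demand $\beta$ of total zero that satisfies $|\beta(X)|\le\operatorname{cap}(X)$ on the family is routable with congestion $O(\log\ell\log\log\ell)$. This is the routing form of their tree cut sparsifier, constructed with exact sparsest cuts.

*Räcke* [15]. There are polynomially many trees $T$, with nonnegative weights $\mu_T$ summing to one, as follows. The nodes of each tree are mapped to nodes of the graph, the leaves bijectively. Each tree edge $f$ is mapped to a path $P_f$ between the images of its ends. If $X_f$ is the set of leaves on one side of $f$, then for every edge $g$ of the graph,
$$\sum_T\mu_T\sum_{f\in T:\ g\in P_f}\operatorname{cap}(X_f)$$
is at most $O(\log\ell)$ times the capacity of $g$.

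**Corollary.** Let $n\ge3$ and let $r$ be an equilibrium scaling. There are two lists of $r$-cuts, both independent of the midpoints, with the following properties.

(i) The first list has at most $4n+1$ members. For one commodity, if (2) holds on this list, then an $O(\log n\log\log n)$-feasible circulation exists.

(ii) The second list has polynomially many members. For any number of commodities and any common norm, if
$$\Big|\sum_e\delta_e(t)m_e\Big|\le\|t\|$$
holds on this list, then an $O(\log n)$-feasible circulation exists.

All these inequalities are necessary for feasibility, and the implied constants are absolute.

*Proof:* Necessity follows because every circulation satisfies $\sum_e\delta_e(t)x_e=0$.

For sufficiency, delete the loops and the edges of capacity zero from $\Gamma$, and apply the cited results to each component. List the potentials $t^X$ for the resulting sets $X$ and for the components themselves. By (14), the hypotheses give $|\beta(X)|\le\operatorname{cap}(X)$ for every listed set. In particular, $\beta$ sums to zero on each component.

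For (i), the listed sets form a laminar family on $2n+1$ nodes, which has at most $4n+1$ nonempty members. The theorem of Räcke and Shah routes $\beta$ with congestion $O(\log n\log\log n)$.

For (ii), send the vector $\mu_T\beta(X_f)$ along each path $P_f$, starting from the end on the side of $X_f$. This routes $\beta$, and by the triangle inequality the congestion is $O(\log n)$.

In both cases Theorem 4 completes the proof. ∎

Any better bound for laminar families in ordinary graphs improves (i) in the same way; see [19] for recent work on that question. The order of the factor in (ii) is best possible. Already without gains, Leighton and Rao [12] gave multicommodity problems that satisfy every cut inequality and require congestion $\Omega(\log n)$.
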